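# A Markov Characterization of Smooth Conditioned Random Measures with Independent Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite random measures whose restrictions to any set and to its complement are conditionally independent given the mass of the set. Assume that there are no fixed atoms, that mass is divided between sets according to densities, and that, given the total mass, all atoms can be arbitrarily small. We prove that such a measure is a random measure with independent increments conditioned on its total mass, provided the Lévy intensity is allowed to be only locally finite at the large jumps. The converse holds when the underlying increments have densities. Fixed atoms are covered when the densities are positive and at least four disjoint sets carry mass.

Two characterizations follow for species sampling sequences with diffuse base measure and with $\sigma$-diversity, $0<\sigma<1$. Such a sequence is Poisson–Kingman, in the same extended sense, exactly when a support condition holds and each subpopulation is independent of the rest given its own diversity. It is of Gibbs type exactly when the partition of each subpopulation, given its diversity and the rest, has a law that depends on that diversity alone.

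*AMS subject classification.* Primary 60G57; secondary 62F15, 60G09.

*Keywords and phrases.* Bayesian nonparametrics, Gibbs-type prior, Markov random measure, normalized random measure with independent increments, Poisson–Kingman distribution.

## 1 Introduction

This paper concerns the random probabilities obtained from a *random measure with independent increments* (RMI) by changing the law of its total mass and then normalizing. Sangalli (2006) calls them *conditioned NRMIs* and computes their finite-dimensional and predictive distributions, for intensities that may be non-homogeneous and may have atoms. The class contains the Dirichlet process, the two-parameter Poisson–Dirichlet process and the normalized RMIs of Regazzini, Lijoi and Prünster (2003). It is defined by a construction. We ask what qualitative assumption forces that construction.

The conditioning goes back to Kingman (1975). Pitman (2003) developed the homogeneous case under the name of Poisson–Kingman distributions; for general intensities see also James (2002) and Lau (2013). Some subclasses have intrinsic descriptions. The Dirichlet process is characterized by neutrality (Fabius, 1973; Doksum, 1974). The models based on a stable subordinator are characterized by the product form of their partition probabilities (Gnedin and Pitman, 2006). For RMIs themselves, Kingman (1967) derived the Poisson structure from independence. His theorem does not apply to a random probability, whose masses on complementary sets determine each other.

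We replace independence by a Markov property: *the part of the measure outside a set gives information about the part inside only through the mass of the set.* This is the set-Markov property of Balan and Ivanoff (2002), required here of all Borel sets. Balan (2004) studied the posterior distributions of set-Markov priors. Conditioned RMIs are easily seen to be Markov; for Lévy processes with a prescribed terminal law, see Hoyle, Hughston and Macrina (2011). We are not aware of an earlier converse for random measures.

Our main result, Theorem 3.1, is such a converse. For measures without fixed atoms, the Markov property, a density condition and a support condition together produce a Lévy intensity, and the measure is the corresponding RMI conditioned on its total mass. No symmetry, infinite divisibility or discreteness is assumed, and the densities need not be continuous or positive. The intensity may fail to be integrable at the large jumps, so the class obtained is slightly larger than the usual one. We determine exactly when this happens. For species sampling sequences with power-law growth the density condition is automatic, and the Markov property becomes a statement about the observations. This gives characterizations of the Poisson–Kingman and Gibbs-type priors among such sequences.

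Section 2 describes the conditioning. Section 3 contains the characterization, together with a version for fixed atoms under positive densities. Section 4 treats exchangeable observations, and Section 5 shows by examples that the assumptions are needed. The proofs are collected in the Appendix.

## 2 Preliminaries

Let $\mathbb X$ be a Polish space. For a finite measure $\omega$ on $\mathbb X$, write $|\omega|$ for its total mass, $\omega_B$ for its restriction to $B$, and $\omega^*$ for the mass of its largest atom. Sets are Borel, and partitions of $\mathbb X$ are finite. If $M$ and $M'$ are measures on the spaces of measures carried by two disjoint sets, $M\otimes M'$ is the image of their product under addition. The sign $\propto$ means equality up to a factor in $(0,\infty)$.

Throughout, $\xi$ is a random measure whose total mass $T=|\xi|$ lies in $(0,\infty)$ and has law $\gamma$. Put $\alpha(B)=E[\xi(B)/T]$, and call $B$ *null* if $\alpha(B)=0$. Thus $\xi$ has no fixed atoms if and only if $\alpha$ is diffuse.

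An RMI is a finite random measure $\mu$ with independent restrictions to disjoint sets. If it has no fixed atoms, then by Kingman (1967) it is the sum of a nonrandom diffuse measure $d$, the *drift*, and of atoms $s\delta_x$ whose pairs $(x,s)$ form a Poisson process. The intensity $\nu$ of this process satisfies $\int(s\wedge1)\,d\nu<\infty$, and
$$E\,e^{-u\mu(B)}=\exp\Big\{-u\,d(B)-\int_{B\times\mathbb R^+}(1-e^{-us})\,\nu(dx\,ds)\Big\}.\tag{2.1}$$

Call an RMI *smooth* if it charges two disjoint sets and each $\mu(B)$ either vanishes almost surely or has a density $f_B$. No regularity of $f_B$ is required. The gamma, stable and generalized gamma RMIs with diffuse base measure are smooth.

A smooth RMI can be conditioned on its total mass in a canonical way. Let $K^\mu_B(x,\cdot)$ be the law of $\mu_B$ given $\mu(B)=x$. Take a partition $A_1,\dots,A_n$, $n\ge2$, into sets charged by $\mu$. With $\Delta_t=\{x_i>0,\ \sum x_i=t\}$, consider the measure
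$$\int_{\Delta_t}\prod_{i=1}^n f_{A_i}(x_i)\ \bigotimes_{i=1}^nK^\mu_{A_i}(x_i,\cdot)\ dx_1\cdots dx_{n-1}.\tag{2.2}$$
It is unchanged by a change of versions or by a refinement of the partition, so it depends only on $\mu$ and $t$. When its mass is positive and finite, let $Q^t$ be its normalization.

We say that $\xi$ is *obtained by conditioning $\mu$* if its law is $\int Q^t\,\gamma(dt)$. When $\gamma(dt)=h(t)P\{|\mu|\in dt\}$, the random probability $\tau=\xi/T$ is the conditioned NRMI associated with $\mu$ and $h$. Point masses $\gamma$ are allowed as well.

Conditioning on $T=t$ ignores the jumps larger than $t$. The intensity therefore need not be integrable at the large jumps, and this leads to the following definition.

**Definition 2.1.** Let $d$ be a finite diffuse measure, let $b\in(0,\infty]$ be the essential supremum of $T-|d|$, and let $\nu$ be a measure on $\mathbb X\times(0,b)$. We call $\xi$ an *extended conditioned RMI* with characteristics $(d,\nu)$ if $\xi^*<b$ almost surely and, for every $c\in(0,b)$:

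1. $d$ and $1_{s<c}\,\nu$ are the drift and intensity of a smooth RMI $\mu^c$ without fixed atoms;
2. $P\{\xi^*<c\}>0$, and given this event $\xi$ is obtained by conditioning $\mu^c$.

Letting $c\uparrow b$ shows that such a law is a limit in total variation of ordinary conditioned RMIs.

## 3 The Characterization

Consider the following conditions.

**(M)** For every $B$, the measures $\xi_B$ and $\xi_{B^c}$ are conditionally independent given $\xi(B)$.

**(C)** For disjoint non-null $A$ and $B$, the conditional law of $\xi(A)$ given $\xi(A\cup B)$ is almost surely absolutely continuous.

**(S)** For every $\eta>0$, $P\{\xi^*<\eta\mid T\}>0$ almost surely.

**Theorem 3.1.** *A random measure $\xi$ without fixed atoms satisfies* (M), (C) *and* (S) *if and only if it is an extended conditioned RMI.*

A single intensity serves for all values of $T$. The next result describes how far it is determined, and when the extension in Definition 2.1 is needed.

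**Proposition 3.1.** *Every random measure obtained by conditioning a smooth RMI without fixed atoms is an extended conditioned RMI. If $\xi$ is an extended conditioned RMI, its law determines $d$, and determines $\nu$ up to a factor $e^{\theta s}$, $\theta\in\mathbb R$. Moreover, $\xi$ is itself obtained by conditioning a smooth RMI if and only if*
$$\int_{\mathbb X\times(0,b)}(s\wedge1)\,e^{\theta s}\,\nu(dx\,ds)<\infty\quad\text{for some }\theta\in\mathbb R.\tag{3.1}$$

The role of exponential tilting is familiar from Patil and Seshadri (1964) and Pitman (2003, Section 4.2). Identifiability after normalization is a different question, studied by Catalano and Lavenant (2023).

**Corollary 3.1.** *Let $\xi$ have no fixed atoms and satisfy* (M), (C) *and* (S). *If its law is invariant under the Borel automorphisms of $\mathbb X$ that preserve $\alpha$, then $d$ is a multiple of $\alpha$ and $\nu(dx\,ds)=\alpha(dx)\rho(ds)$.*

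For an increasing process on $[0,1]$ with exchangeable increments, (M) is the ordinary Markov property. Under (C) and (S), such a Markov process is therefore a subordinator bridge with a random endpoint, in the extended sense.

We now allow fixed atoms, as Sangalli (2006) does. In place of (C) and (S) we use a stronger condition.

**(C$^+$)** For disjoint non-null $A$ and $B$, the conditional law of $\xi(A)$ given $\xi(A\cup B)$ is almost surely equivalent to Lebesgue measure on $(0,\xi(A\cup B))$.

**Theorem 3.2.** *Assume* (C$^+$) *and that there are four disjoint non-null sets. Let $b$ be the essential supremum of $T$, so that $\xi^*<b$ almost surely. Then* (M) *holds if and only if, for every $c<b$ with $P\{\xi^*<c\}>0$, the measure $\xi$ given $\{\xi^*<c\}$ is obtained by conditioning a smooth RMI.*

Here $\alpha$ may be diffuse, discrete or mixed. As in Kingman (1967), the masses of the RMI at its fixed atoms are independent but need not be infinitely divisible.

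## 4 Exchangeable Observations

Let $X=(X_1,X_2,\dots)$ be exchangeable with directing measure $\tau$, and let $X^B$ be the subsequence of the observations that fall in $B$. Given $\tau$, the sequences $X^B$ and $X^{B^c}$ are independent samples from $\tau(\cdot\mid B)$ and $\tau(\cdot\mid B^c)$, and they determine these two measures.

For $\xi=\tau$, condition (M) therefore says that $X^B$ and $X^{B^c}$ are independent given the limiting frequency of $B$. Under the other assumptions of Section 3, this describes the priors obtained by conditioning on a *fixed* total mass.

When the total mass is random, normalization appears to erase it. In the power-law case it can be recovered from the data. Let $X$ be a species sampling sequence with diffuse base measure $\alpha$ (Pitman, 1996), and let $N_n$ be the number of distinct values among $X_1,\dots,X_n$. For $0<\sigma<1$, the sequence has *$\sigma$-diversity* $D$ if
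$$N_n/n^\sigma\to D\in(0,\infty)\quad\text{almost surely}.$$
Equivalently (Pitman, 2006, Lemma 3.11), $\tau$ is discrete and
$$\#\{x:\tau\{x\}\ge y\}\sim\frac{D\,y^{-\sigma}}{\Gamma(1-\sigma)}\qquad(y\downarrow0).\tag{4.1}$$

The locations of the atoms are i.i.d. with law $\alpha$ and independent of their masses. By the strong law of large numbers, if $\alpha(B)>0$ then $X^B$ has its own $\sigma$-diversity,
$$D_B=\alpha(B)\,D\,\tau(B)^{-\sigma}.\tag{4.2}$$

Call $X$ an *extended Poisson–Kingman sequence* if $\tau$ has the law of $\xi/T$, where $\xi$ is an extended conditioned RMI with $d=0$ and $\nu=\alpha\times\rho$. Under (3.1) these are the models $PK(\rho,\gamma)$ of Pitman (2003), with $\rho$ not required to have a density.

**Theorem 4.1.** *Let $X$ be a species sampling sequence with diffuse base measure $\alpha$ and with $\sigma$-diversity $D$, $0<\sigma<1$. It is an extended Poisson–Kingman sequence if and only if both of the following hold:*

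(a) *whenever $0<\alpha(B)<1$, the sequences $X^B$ and $X^{B^c}$ are conditionally independent given $D_B$;*

(b) *$P\{\tau^*<\eta\mid D\}>0$ almost surely, for every $\eta>0$.*

Condition (a) is a sufficiency postulate. Observing the species outside a subpopulation affects opinions about that subpopulation only through its diversity.

A sequence is of *Gibbs type* with index $\sigma$ if the probability of any given partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ has the form $V_{n,k}\prod_j\Gamma(n_j-\sigma)/\Gamma(1-\sigma)$. For $0<\sigma<1$, Gnedin and Pitman (2006) showed that these are exactly the Poisson–Kingman sequences with $\rho(ds)\propto s^{-1-\sigma}ds$. They are singled out by asking that the conditional law in (a) be the same for all subpopulations. No support condition and no extension of the class are needed.

**Theorem 4.2.** *Let $X$ be a species sampling sequence with diffuse base measure $\alpha$ and with $\sigma$-diversity, $0<\sigma<1$. It is of Gibbs type with index $\sigma$ if and only if there is a kernel $\Pi$ with the following property. Whenever $0<\alpha(B)<1$, the partition generated by $X^B$ has conditional law $\Pi(D_B,\cdot)$ given $D_B$ and $X^{B^c}$.*

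## 5 The Role of the Assumptions

*The extension in Definition 2.1 is needed.* Let $\alpha$ be diffuse and $\nu(dx\,ds)=\alpha(dx)\,s^{-1-\sigma}e^{s^2}ds$. Every truncation of $\nu$ gives a smooth RMI (Sato, 1999, Theorem 27.7). For almost every $t$, the law $Q^t$ is defined and is the same for all truncation levels $c>t$. Mixing these laws over an exponential $\gamma$ gives an extended conditioned RMI for which (3.1) fails.

*Condition* (S) *is needed.* Take a gamma or stable RMI with diffuse base measure, condition it on $T=1$, and then on $\{\xi^*>1/2\}$. Given $\xi(B)$, the last event concerns only the heavier of $\xi_B$ and $\xi_{B^c}$. Hence (M) and (C) still hold, while (S) fails. The stable case shows that (b) cannot be removed from Theorem 4.1.

*Condition* (C) *is needed.* Let $\xi=W\alpha$, with $\alpha$ diffuse and $W$ positive and nondegenerate. Then (M) and (S) hold, but the diffuse part of $\xi$ is random.

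*Four sets are needed in Theorem* 3.2. On three points, every random probability satisfies (M), whether or not its density is a product.

Finally, no property preserved by weak limits can distinguish the conditioned NRMIs, because *they are weakly dense among all priors*. It suffices to approximate a prior giving weights $w_j>0$ to finitely many probabilities $\sum_ia_{ji}\delta_{x_{ji}}$, each written as a finite sum of at least two terms. After a small perturbation, the number $1$ and the $a_{ji}$ with $i\ge2$ are linearly independent over $\mathbb Q$. Then a combination $\sum n_{ji}a_{ji}$ with nonnegative integer coefficients equals $1$ only if it consists of exactly one full row $j$.

Take the intensity $\sum\lambda_{ji}\delta_{(x_{ji},a_{ji})}$, with $\prod_i\lambda_{ji}=w_j$. Given $T=1$, the corresponding RMI has the required law. Add $\varepsilon^2$ times an independent gamma RMI, condition on $|T-1|<\varepsilon$, and normalize. This gives conditioned NRMIs that converge to that law as $\varepsilon\to0$.

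## Appendix

The proof has three parts. A functional equation factorizes positive densities, in the spirit of the Hammersley–Clifford theorem (Besag, 1974). A version of Kingman's theorem for measures known only below a given mass then turns the factors into an RMI. Finally, a local use of both steps shows that positivity follows from (C) and (S).

We first record some consequences of (M) and (C). Let $K_B(x,\cdot)$ be the law of $\xi_B$ given $\xi(B)=x$. By (M), given the masses of the cells of a partition, the restrictions of $\xi$ to the cells are independent with laws $K_B$. Also, given $\xi(A\cup B)$, its division between $A$ and $B$ is independent of $\xi$ outside $A\cup B$.

Splitting one cell at a time and using (C), we see that, given the mass of a set, the masses of the cells of any partition of it into non-null sets have a density on the simplex. For a partition of $\mathbb X$, denote this density on $\Delta_t$ by $p^t$.

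In particular, if disjoint non-null sets $A_1,\dots,A_n$ leave a non-null remainder, their masses have a density $p_{A_1,\dots,A_n}$ on $\mathbb R^n$. For such a pair $A,B$, put $q_{A,B}(x,y)=p_{A,B}(x,y)/p_{A\cup B}(x+y)$, with $0/0=0$. For any further list $\mathbf C$ of sets,
$$p_{A,B,\mathbf C}(x,y,\mathbf z)=q_{A,B}(x,y)\,p_{A\cup B,\mathbf C}(x+y,\mathbf z)\quad\text{a.e.}\tag{A.1}$$
The same identity holds for $p^t$, for $\gamma$-almost every $t$, when there are at least three cells.

We also use two elementary facts.

**(F1)** Suppose that, for all $i\ne j$, a measurable function on an open convex subset of $\Delta_t$ depends a.e. on $(x_i,x_j)$ only through $x_i+x_j$. Then it is a.e. constant. Indeed, its arctangent has zero distributional gradient.

**(F2)** Let $f\ge0$, let $g>0$ a.e. on $(0,c')$, and let $f*g<\infty$ a.e. on $(c,c')$, where $c<c'<\infty$. Then $f$ is integrable on $(0,c)$. To see this, put $E=\{z\in(c,c'):f*g(z)\le n\}$ and $G=\{g\ge1/n\}$. For large $n$, the set $E\cap(x+G)$ has measure at least $(c'-c)/2$ for all $x\in(0,c)$. Now integrate $f*g$ over $E$.

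Write $V_b=\{(x,y):x,y>0,\ x+y<b\}$.

**Lemma A.1.** *Let $0<b\le\infty$ and $n\ge3$. For $i\ne j$ in $\{1,\dots,n\}$, let $F_{ij}$ be real and measurable on $V_b$, with $F_{ij}(x,y)=F_{ji}(y,x)$. Suppose that for any three indices $i,j,m$ there is a measurable $\Phi$ on $\{x_i,x_j,x_m>0,\ x_i+x_j+x_m<b\}$ such that $\Phi-F_{ij}(x_i,x_j)$ is a.e. a function of $(x_i+x_j,x_m)$, and likewise for the other two pairs.*

*Then there are measurable $u_1,\dots,u_n$ on $(0,b)$ such that each $F_{ij}(x,y)-u_i(x)-u_j(y)$ is a.e. a function of $x+y$. They are unique up to terms $\theta x+c_i$, with $\theta$ independent of $i$.*

**Proof.** For $0\le h<b$, put $a^h_{ij}(x,y)=F_{ij}(x+h,y)-F_{ij}(x,y+h)$. Comparing $\Phi$ at the three points obtained by adding $h$ to one coordinate gives
$$a^h_{ij}(x,y)+a^h_{jm}(y,z)+a^h_{mi}(z,x)=0\quad\text{for a.e. }x+y+z<b-h.\tag{A.2}$$

Fixing a typical $z$ writes $a^h_{ij}$ on $V_{b-h-z}$ as a function of $x$ minus a function of $y$. Such a decomposition is unique up to a common constant. Letting $z\downarrow0$ therefore gives $a^h_{ij}=\phi_{ij}(x)-\phi_{ji}(y)$ on $V_{b-h}$. By (A.2) the functions $\phi_{1j}$ differ by constants, so we may take them all equal to one function $v^h_1$. With $v^h_j=\phi_{j1}$, equation (A.2) yields, for all $i\ne j$,
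$$a^h_{ij}(x,y)=v^h_i(x)-v^h_j(y).\tag{A.3}$$

Fix the remaining constant by requiring $\int_0^{b-h}e^{-x}\arctan v_1^h(x)\,dx=0$. Translation is continuous for local convergence in measure, so $h\mapsto a^h_{ij}$ is continuous in that sense. If $h_r\to h$, then (A.3) gives constants $c_r$ with $v_i^{h_r}-c_r\to v^h_i$ for all $i$. The normalization forces $c_r\to0$. Thus each $h\mapsto v^h_i$ is continuous in measure, and $v_i^0=0$.

We have $a_{ij}^{h+k}(x,y)=a_{ij}^k(x+h,y)+a_{ij}^h(x,y+k)$. Hence, for $j\ne1$,
$$v_1^{h+k}(x)-v_1^h(x)-v_1^k(x+h)=v_j^{h+k}(y)-v_j^k(y)-v_j^h(y+k).$$
Both sides equal a constant $\kappa(h,k)$. The function $\kappa$ is continuous, vanishes when $h=0$ or $k=0$, and satisfies
$$\kappa(h,k)+\kappa(h+k,l)=\kappa(k,l)+\kappa(h,k+l).\tag{A.4}$$

This is the classical cocycle equation (see Jessen, Karpf and Thorup, 1968), which we solve on our restricted domain. For small $\eta>0$, put $L(h)=\eta^{-1}\int_0^\eta\kappa(h,l)\,dl$. Averaging (A.4) over $l$ shows that, for $h+k<b-\eta$,
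$$\tilde\kappa(h,k):=\kappa(h,k)+L(h+k)-L(h)-L(k)=\frac1\eta\int_k^{k+\eta}\kappa(h,l)\,dl-L(h).$$
So $\tilde\kappa$ is continuously differentiable in $k$, and it also satisfies (A.4). Differentiating that equation at $l=0$ gives $\partial_2\tilde\kappa(h,k)=g(h+k)-g(k)$, where $g=\partial_2\tilde\kappa(\cdot,0)$. Integrating in $k$ gives
$$\kappa(h,k)=\chi(h+k)-\chi(h)-\chi(k),\qquad \chi(h)=\int_0^hg-L(h).$$
Two continuous solutions $\chi$ differ by a linear function. They can therefore be patched together as $\eta\downarrow0$.

Now $w_i^h=v_i^h-\chi(h)$ satisfies $w_i^{h+k}(x)=w_i^h(x)+w_i^k(x+h)$. By continuity in measure it has a jointly measurable version. The function $W_i(x,x')=w_i^{x'-x}(x)$ then satisfies $W_i(x,x'')=W_i(x,x')+W_i(x',x'')$ for a.e. $x<x'<x''$. Fixing typical values $x\downarrow0$ and matching constants gives $W_i(x',x'')=u_i(x'')-u_i(x')$.

By (A.3), $F_{ij}-u_i-u_j$ takes the same value at $(x+h,y)$ and $(x,y+h)$, for a.e. $(x,y,h)$. It is therefore a.e. a function of the sum.

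For uniqueness, suppose that $u_i(x)+u_j(y)$ is a.e. a function of $x+y$. For each $h$, the differences $u_i(x+h)-u_i(x)$ and $u_j(y+h)-u_j(y)$ are a.e. equal to one constant. This constant is continuous and additive in $h$, hence of the form $\theta h$. □

**Lemma A.2.** *Let $0<\delta<c$ and $c+4\delta<b\le\infty$. For every subset $B$ of a set $U$, let $M_B$ be a measure on the measures $\omega$ carried by $B$ with $|\omega|<b$. Assume that $M_B\{|\omega|\le\delta\}>0$, that $M_B\{|\omega|\le a\}<\infty$ for $a<b$, and that for disjoint $A$ and $B$*
$$M_{A\cup B}\propto M_A\otimes M_B\quad\text{on }\{|\omega|<b\}.$$
*Then there is an RMI $\mu^c$ on $U$, with all atoms smaller than $c$, such that for every $B$ the law of $\mu^c_B$ is proportional to $M_B$ on $\{|\omega|<b,\ \omega^*<c\}$.*

**Proof.** For a partition $\mathcal P$ of $U$, define
$$Q_{\mathcal P}=\bigotimes_{C\in\mathcal P}M_C(\,\cdot\mid|\omega|<c),\qquad E_{\mathcal P}=\{\omega(C)<c\text{ for all }C\in\mathcal P\},$$
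and put $z_{\mathcal P}=Q_{\mathcal P}\{|\omega|\le\delta\}>0$. If $\mathcal P'$ refines $\mathcal P$, then $Q_{\mathcal P}=Q_{\mathcal P'}(\cdot\mid E_{\mathcal P})$ and $Q_{\mathcal P'}(E_{\mathcal P})=z_{\mathcal P'}/z_{\mathcal P}$. The main point is that $\inf z_{\mathcal P}>0$.

Under $Q=Q_{\mathcal P}$, the masses $Y_i$ of the cells are independent and lie in $[0,c)$. Their sum $Y$ satisfies
$$Q\{Y\le c+4\delta\}\le H\,Q\{Y\le\delta\},\qquad H=\frac{M_U\{|\omega|\le c+4\delta\}}{M_U\{|\omega|\le\delta\}}.\tag{A.5}$$
It is therefore enough to bound $Q\{Y\le2\delta\}$ from below, and we may suppose that it is less than $1/2$.

Choose $u>0$ such that the probability $Q_u\propto e^{-uY}Q$ has $Q_u\{Y\le2\delta\}=1/2$. The $Y_i$ remain independent under $Q_u$. Their partial sums pass $2\delta$ with probability $1/2$, and at the first passage they are at most $2\delta+c$. The remaining terms then add at most $2\delta$, with conditional probability at least $1/2$. By (A.5),
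$$\tfrac14\le Q_u\{2\delta<Y\le c+4\delta\}\le He^{-u\delta}.$$

So $u$ is bounded independently of $\mathcal P$. Hence $e^{uy}-1\le H_1(1-e^{-y})$ on $[0,c]$, with $H_1$ independent of $\mathcal P$. Writing $E_u$ for expectation under $Q_u$, we have
$$\tfrac12e^{-2\delta}\le E_ue^{-Y}\le\exp\Big\{-\sum_iE_u(1-e^{-Y_i})\Big\}.$$
It follows that $E_ue^{uY}\le\exp\{\sum_iE_u(e^{uY_i}-1)\}\le(2e^{2\delta})^{H_1}$. Since $Q\{Y\le2\delta\}\ge1/(2E_ue^{uY})$, the lower bound is proved.

The net $(Q_{\mathcal P})$ is thus Cauchy in total variation. Its limit $Q^{(c)}$ has independent restrictions to disjoint sets, is carried by $\{\omega^*<c\}$, and satisfies $Q_{\mathcal P}=Q^{(c)}(\cdot\mid E_{\mathcal P})$.

Let $B$ be a union of cells of $\mathcal P$. Under $Q^{(c)}$, the law of $\omega_B$ is proportional to $M_B$ on $E_{\mathcal P}\cap\{|\omega|<b\}$. The constant does not depend on $\mathcal P$, as one sees on $\{|\omega|\le\delta\}$. Along a refining sequence of partitions that separates points, $E_{\mathcal P}$ increases to $\{\omega^*<c\}$. This gives the assertion. □

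The construction has two further consequences. If $c<c_1$ are both admissible, then $\mu^c$ is $\mu^{c_1}$ conditioned to have all atoms smaller than $c$. Also, if $|\omega|$ has a density under $M_C$ for every non-null $C$, then so does $\mu^c(C)$, because this holds under $Q_{\mathcal P}$ whenever $C$ is a union of cells.

The next lemma is a simple variant of a result of Hudson and Tucker (1975).

**Lemma A.3.** *Let $\alpha$ be diffuse. Let $\mu$ be an RMI on $U$ without fixed atoms, with drift $d$, and let $d(U)<c\le\infty$. If the law of $\mu(C)$ has a density $f_C$ on $[0,c)$ for every non-null $C\subset U$, then $f_C>0$ a.e. on $(d(C),c)$, and $\mu_C$ has infinitely many atoms almost surely.*

**Proof.** Since $P\{\mu(C)=d(C)\}=0$, the intensity of $C\times\mathbb R^+$ is infinite. Hence $\mu_C$ has infinitely many atoms, and $\mu(C)$ has support $[d(C),\infty)$ (Sato, 1999, Theorem 24.10).

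Split $C$ into three non-null sets $C_1,C_2,C_3$. A convolution of nonnegative integrable functions is lower semicontinuous. So $f_{C_1}*f_{C_2}$ is positive on a dense open subset of $(d(C_1\cup C_2),c)$. Its convolution with $f_{C_3}$ is then positive throughout $(d(C),c)$. □

**Proof of Theorem 3.2.** A measure obtained by conditioning a smooth RMI satisfies (M), by (2.2) for the partition $\{B,B^c\}$. For bounded $Z$, any $\sigma$-field $\mathcal G$, and $c\uparrow b$,
$$\frac{E[Z1_{\xi^*<c}\mid\mathcal G]}{P\{\xi^*<c\mid\mathcal G\}}\to E[Z\mid\mathcal G].$$
So (M) passes from the laws given $\{\xi^*<c\}$ to the law of $\xi$.

Conversely, assume (M). By (C$^+$), $p_B>0$ a.e. on $(0,b)$ whenever $B$ and $B^c$ are non-null. Hence $q_{A,B}>0$ a.e. on $V_b$, and (A.1) gives $p^t>0$ a.e. on $\Delta_t$, for $\gamma$-almost every $t$.

Let $\mathcal P=\{A_1,\dots,A_n\}$ be a partition into $n\ge4$ non-null cells. By (A.1), Lemma A.1 applies to $F_{ij}=\log q_{A_i,A_j}$ and $\Phi=\log p_{A_i,A_j,A_m}$. It gives positive functions $f_{A_i}$ such that
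$$q_{A_i,A_j}(x,y)=\frac{f_{A_i}(x)f_{A_j}(y)}{(f_{A_i}*f_{A_j})(x+y)}.$$
By (F2) they are integrable on $(0,a)$ for $a<b$. By (F1), $p^t/\prod f_{A_i}(x_i)$ is a.e. constant. Thus, for $\gamma$-almost every $t$,
$$P\{\xi\in\cdot\mid T=t\}\propto\int_{\Delta_t}\prod_if_{A_i}(x_i)\bigotimes_iK_{A_i}(x_i,\cdot)\,dx_1\cdots dx_{n-1}.\tag{A.6}$$

Put $M_{A_i}=\int_0^bf_{A_i}(x)K_{A_i}(x,\cdot)\,dx$. For a union $B$ of cells, let $M_B$ be the product of their measures, restricted to $\{|\omega|<b\}$. If $B^c$ is non-null, (A.6) shows that $M_B=\int_0^bf_B(x)K_B(x,\cdot)\,dx$, where $f_B$ is the convolution of the factors of the cells in $B$.

If $\mathcal P'$ refines $\mathcal P$, the convolved factors of $\mathcal P'$ are factors for $\mathcal P$. By Lemma A.1 they differ from the $f_{A_i}$ only by constants and a common exponential. Fix one partition $\mathcal P_0$ with four non-null cells, and for each refinement choose the exponential to agree with that of $\mathcal P_0$. Then $M_B$ is well defined up to a constant for every non-null $B$. For null $B$, let $M_B$ be the unit mass at the zero measure.

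This family satisfies the hypotheses of Lemma A.2 for every $c<b$, with $\delta$ small enough. The resulting RMI $\mu^c$ is smooth. In (A.6) each $x_i$ is less than $b$. The restriction of (A.6) to $\{\omega^*<c\}$ is therefore a constant multiple of the measure (2.2) for $\mu^c$. Integrating over $t$ completes the proof. □

Under (C) alone the densities may vanish on large sets. The next lemma finds a small region in which they do not, and uses it to construct an RMI locally.

**Lemma A.4.** *Let $\xi$ have no fixed atoms and satisfy* (M) *and* (C). *Then $\xi$ has infinitely many atoms almost surely, and its diffuse part is a nonrandom measure $d$.*

*If $d=0$, there are $\delta>0$ and a partition $(U_i)$ of $\mathbb X$ such that the following hold for every non-null $C$ contained in some $U_i\cup U_j$:*

(i) *for a.e. $w\in(0,\delta)$, $p_C(w)>0$ and $K_C(w,\{\omega^*<\eta\})>0$ for all $\eta>0$;*

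(ii) *if $C$ is split into non-null sets $C'$ and $C''$, then $q_{C',C''}>0$ a.e. on $V_\delta$.*

**Proof.** By a Borel isomorphism we may take $\mathbb X=[0,1)$, with $\alpha$ Lebesgue measure.

*Step 1: a region of positivity.* Let $R_1,\dots,R_4$ be a partition into non-null sets. Split each $R_i$ into non-null sets $R_i'$ and $R_i''$, and put $B=\bigcup R'_i$. Given $\xi(B)$ and $\xi(B^c)$, the vectors $(\xi(R'_i))_{i\le3}$ and $(\xi(R''_i))_{i\le3}$ are independent and have densities. So $p_{R_1,R_2,R_3}$ is a mixture of convolutions, and by Fatou's lemma it has a lower semicontinuous version.

Take a cube $\prod_{i\le3}(r_i,r_i+\varepsilon)$ on which this version is positive. Put $x=\xi(R_1)-r_1$ and $y=\xi(R_2)-r_2$, and call
$$\mathcal E=\{x>0,\ y>0,\ \varepsilon/2<x+y<3\varepsilon/4\}$$
a *window*. Each window has positive probability. The countably many windows with rational $r_i$ and $\varepsilon$ cover the sample space, up to a null event.

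In Steps 1 and 2, the mass of a set containing $R_i$ is measured from the origin $r_i$, and origins are added for unions. By (A.1) and Lemma A.1, there are positive finite functions $f_1,f_2,g$ such that
$$q_{R_1,R_2}(x,y)=f_1(x)f_2(y)/g(x+y)\quad\text{a.e. on }V_\varepsilon.$$

*Step 2: a local RMI.* Put $\delta=\varepsilon/32$. Let $U$ be a non-null subset of $R_4$ with $P(\mathcal E\cap\{\xi(U)\le\delta\})>0$, and let $C\subset U$ be non-null. For a.e. $w,x,y>0$ with $t=w+x+y<\varepsilon$, two applications of (A.1) give
$$\frac{p_{C,R_1,R_2}(w,x,y)}{f_1(x)f_2(y)}=a_C(w,t)=\frac{q_{C,R_1}(w,x)}{f_1(x)}\cdot\frac{p_{C\cup R_1,R_2}(w+x,y)}{f_2(y)},\tag{A.7}$$
where $a_C(w,t)=p_{C,R_1\cup R_2}(w,t-w)/g(t-w)$.

With $u=w+x$, the right side is a function of $(w,u)$ times a function of $(u,t)$. So for a.e. $u$, the $2\times2$ minors of $a_C$ vanish a.e. on $(0,u)\times(u,\varepsilon)$. Letting $u\to\varepsilon/2$ gives nonnegative functions $f_C$ and $\pi_C$ with
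$$a_C(w,t)=f_C(w)\pi_C(t)\quad\text{for a.e. }0<w<\varepsilon/2<t<\varepsilon.\tag{A.8}$$

The event $\mathcal E\cap\{\xi(C)\le\delta\}$ has positive probability. Hence neither $\pi_C$ nor the restriction of $f_C$ to $(0,\delta)$ vanishes a.e. Also, $f_C=0$ a.e. where $p_C=0$. Comparing (A.7) with (A.8) at a typical $t$ with $\pi_C(t)>0$, we find
$$q_{C,R_1}(w,u-w)=h_C(u)f_C(w)f_1(u-w),\qquad0<h_C(u)<\infty,\tag{A.9}$$
for a.e. $u\in(\delta,\varepsilon/2)$ and $w<u$. The same holds with $R_2$ and $f_2$, for the same $f_C$ and a possibly different $h_C$. By (A.9) and (F2), $f_C$ is integrable on $(0,\varepsilon/4)$.

Now let $C,C'\subset U$ be disjoint and non-null. Take $w,w'<\varepsilon/4$, and take $u=w+x$ and $u'=w'+y$ in $(\varepsilon/4,\varepsilon/2)$. We compute $p_{C,C',R_1,R_2}(w,w',x,y)/(f_1(x)f_2(y))$ in two ways. Merging $C$ with $C'$ and using (A.8), it equals
$$q_{C,C'}(w,w')\,f_{C\cup C'}(w+w')\,\pi_{C\cup C'}(u+u').$$
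Merging $C$ with $R_1$ and $C'$ with $R_2$ and using (A.9), it equals $f_C(w)f_{C'}(w')$ times a function of $(u,u')$. Fix a typical $(u,u')$ with $\pi_{C\cup C'}(u+u')>0$. Then
$$q_{C,C'}(w,w')f_{C\cup C'}(w+w')=\lambda f_C(w)f_{C'}(w')\quad\text{a.e. on }(0,\varepsilon/4)^2.\tag{A.10}$$
The constant $\lambda$ is positive, because the left side has a positive integral over $V_\delta$.

Put $M_C=\int_0^{\varepsilon/4}f_C(w)K_C(w,\cdot)\,dw$, and use the unit mass at the zero measure for null $C$. By (A.10) and (M), Lemma A.2 applies with $b=\varepsilon/4$ and $c=2\delta$. It gives an RMI $\mu$ on $U$, without fixed atoms, such that
$$\text{the law of }\mu_C\text{ is proportional to }M_C\text{ on }\{|\omega|<2\delta\}.\tag{A.11}$$
Its drift $d_U$ has mass at most $\delta$. By Lemma A.3, $f_C>0$ a.e. on $(d_U(C),2\delta)$, and $f_C=0$ a.e. below this interval. For a.e. $w$ in the interval, $K_C(w,\cdot)$ is carried by measures that have infinitely many atoms and whose diffuse part is the restriction of $d_U$ to $C$.

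By (A.8), $f_U(\xi(U))>0$ almost surely on $\mathcal E\cap\{\xi(U)\le\delta\}$. So $\xi$ has infinitely many atoms on this event. Let $U$ decrease to a null set, and let $\mathcal E$ range over the countable cover. It follows that $\xi$ has infinitely many atoms almost surely.

*Step 3: the diffuse part.* Choose three disjoint triples $(R_1,R_2,R_3)$ of dyadic intervals of length $1/16$. Choose a window for each, with a common $\varepsilon$. Let $(U_i)$ be the dyadic intervals of a large rank $m$. Each $U_i\cup U_j$ avoids one of the triples. If $m$ is large enough, $P\{\xi(U_i\cup U_j)>\delta\}$ is smaller than the probability of each of the three windows. So Step 2 applies to every $U_i\cup U_j$.

The drift it gives on $U_i$ is the diffuse part under $K_{U_i}(w,\cdot)$, for a.e. $w\in(\delta,2\delta)$. It therefore does not depend on $j$, and these drifts form one diffuse measure $d$. Almost surely, for all dyadic intervals $I,I'$ of a common rank $n\ge m$,
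$$d(I\cup I')<\xi(I\cup I')<2\delta\ \Longrightarrow\ \text{the diffuse part of }\xi\text{ equals }d\text{ on }I\cup I'.$$

Pick an atom of $\xi$ of mass less than $\delta$, and let $I$ be the interval containing it. For large $n$, the hypothesis of this implication holds for every $I'$ with $\xi(I')<\delta$. There are at most $T/\delta$ other intervals, and their union decreases to a finite set. So the diffuse part of $\xi$ is $d$.

Finally, let $d=0$. Then (ii) follows from (A.10) and the positivity of the factors. For (i), condition the local RMI on $\{\mu^*<\eta\}$, which truncates its intensity. By (A.11), the mass of $C$ then has a density proportional to $f_C(w)K_C(w,\{\omega^*<\eta\})$ on $[0,2\delta)$. This density is positive a.e. by Lemma A.3. □

**Proof of Theorem 3.1.** Assume (M), (C) and (S), and take $\mathbb X=[0,1)$ as above. By Lemma A.4 the diffuse part $d$ is nonrandom. The measure $\xi-d$ has the same null sets as $\xi$ and satisfies the same three conditions. So we may suppose that $d=0$. We prove (C$^+$).

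Let $A_1,\dots,A_k$ be a partition into non-null sets. Intersect it with the sets $U_i$ of Lemma A.4 and with the dyadic intervals of rank $n$, and discard null cells. Let $p^t$ be the density for this finer partition, and put
$$G=\{x\in\Delta_t:\max_lx_l<\delta/2\}.$$

By (A.1) and Lemma A.4(ii), the indicator of $\{p^t>0\}$ on $G$ depends on any two coordinates only through their sum. By (F1) it is a.e. constant on $G$. As $n\to\infty$, the conditional probability of $G$ tends to $P\{\xi^*<\delta/2\mid T=t\}$, which is positive by (S). Hence, for $\gamma$-almost every $t$, $p^t>0$ a.e. on $G$ when $n$ is large.

For large $n$, each $A_i$ also contains more than $2t/\delta$ cells. Summing the coordinates within each $A_i$ then maps $G$ onto the whole open simplex. So the conditional density of $(\xi(A_i))_{i\le k}$ given $T=t$ is positive a.e., which implies (C$^+$).

The proof of Theorem 3.2 now provides smooth RMIs $\mu^c$, for $c<b$. They have no fixed atoms, since points are null. They have no drift, since $\xi$ is discrete. By the remark after Lemma A.2, their intensities are the truncations of a single measure $\nu$. Thus $\xi$ is an extended conditioned RMI.

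For the converse, first let $\xi$ be obtained by conditioning a smooth RMI $\mu$ without fixed atoms. Conditions (M) and (C) follow from (2.2). The restriction of (2.2) to $\{\omega^*<\eta\}$ is a positive multiple of the same expression for the truncated RMI. By Lemma A.3 it is nonzero for every $t>|d|$, which gives (S).

For an extended conditioned RMI, apply this to the laws given $\{\xi^*<c\}$ and let $c\uparrow b$. Condition (M) passes to the limit as in the proof of Theorem 3.2. Conditions (C) and (S) pass to the limit because the events $\{\xi^*<c\}$ increase to an event of probability one. □

**Proof of Proposition 3.1.** The first assertion follows from the description just given of the restriction of (2.2). Note that $\xi^*<T-|d|$, because $\xi(B)>d(B)$ on two disjoint sets.

The drift is the diffuse part of $\xi$, so it is determined, and we may take it to be zero. Suppose that $\nu$ and $\nu'$ both represent $\xi$. Fix $c<b$, and let $\mu$ and $\mu'$ be the two truncated RMIs. By (S), the essential supremum of $T$ given $\{\xi^*<c\}$ is still $b$.

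Take a partition into three non-null sets. By Lemma A.3, the law of $\xi$ given $\{\xi^*<c\}$ determines the splitting densities of pairs of cells a.e. on $V_b$. It also determines the kernel $K_A^\mu=K_A^{\mu'}$ of each cell $A$ a.e. on $(0,b)$. By the uniqueness in Lemma A.1, the law of $\mu'_A$ is proportional to $e^{\theta|\omega|}$ times that of $\mu_A$ on $\{|\omega|<b\}$, with the same $\theta$ for all three cells.

For $0<\eta<b-c$ and $g\ge0$ carried by $A\times(0,c)$, the Mecke formula for Poisson processes gives
$$E\sum_{(x,s)}g(x,s)\,1\{\mu(A)-s<\eta\}=P\{\mu(A)<\eta\}\int g\,d\nu,$$
where the sum runs over the atoms of $\mu$. Comparison with the same formula for $\mu'$ gives $\nu'=e^{\theta s}\nu$ on $\{s<c\}$. Every truncation of $\nu$ is nonzero, so $\theta$ does not depend on $c$.

This uniqueness shows that (3.1) is necessary. If (3.1) holds, then $e^{\theta s}\nu$ is the intensity of a smooth RMI $\mu'$. Exponential tilting changes (2.2) only by a constant factor. Hence, for $\gamma$-almost every $t$, the law of $\xi$ given $T=t$ is proportional to the measure (2.2) for $\mu'$ on each set $\{\omega^*<c\}$. The constants agree because these sets increase. Now let $c\uparrow b$. □

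**Proof of Corollary 3.1.** By Proposition 3.1, an automorphism preserving $\alpha$ fixes $d$ and sends $\nu$ to $e^{\theta s}\nu$. It does not change the marginal of $\nu$ in $s$, so $\theta=0$. Thus $d$ is invariant, and so is $\nu(\cdot\times J)$ for every compact $J\subset(0,b)$. After identifying $(\mathbb X,\alpha)$ with the circle, these finite measures are rotation invariant. They are therefore multiples of $\alpha$. □

**Proof of Theorem 4.1.** Put $T=D^{-1/\sigma}$ and $\xi=T\tau$. By (4.2),
$$\xi(B)=(\alpha(B)/D_B)^{1/\sigma}.\tag{A.12}$$
Since $D_B$ is a function of $\tau(\cdot\mid B)$, the measures $\xi_B$ and $\tau(\cdot\mid B)$ determine each other. Hence (a) is equivalent to (M) for $\xi$, and (b) is equivalent to (S).

We check that (C) is automatic. Let $J_1\ge J_2\ge\cdots$ be the masses of the atoms of $\xi$. Let $A$ and $B$ be disjoint and non-null, and suppose first that the remainder $R=(A\cup B)^c$ is non-null. Given $(J_l)$, the characteristic function of $(\xi(A),\xi(B))$ at $\zeta=(u,v)$ is
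$$\prod_l\big(\alpha(A)e^{iuJ_l}+\alpha(B)e^{ivJ_l}+\alpha(R)\big).$$
The factors with $1/2\le\|\zeta\|J_l\le1$ have modulus at most a constant smaller than one. By (4.1), their number is of order $\|\zeta\|^\sigma$ as $\|\zeta\|\to\infty$. The characteristic function is therefore integrable, so $(\xi(A),\xi(B))$ has a density, and (C) holds for this pair. If $R$ is null, the same argument shows that $\xi(A)$ has a density given $(J_l)$, and hence given $T=\xi(A\cup B)$.

Under (a) and (b), Theorem 3.1 and Corollary 3.1 now show that $\xi$ is an extended conditioned RMI with $\nu=\alpha\times\rho$. Its drift vanishes because $\tau$ is discrete.

Conversely, let $\tau=\xi'/T'$, where $\xi'$ is an extended conditioned RMI with total mass $T'$. Take $B$ with $0<\alpha(B)<1$. By (4.1) and the strong law,
$$\lim_{y\downarrow0}y^\sigma\,\#\{x\in B:\xi'\{x\}\ge y\}=\frac{\alpha(B)\,D\,(T')^{\sigma}}{\Gamma(1-\sigma)}.$$
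Given that all atoms of $\xi'$ are smaller than $c$, the law of $\xi'_B$ is absolutely continuous with respect to that of $\mu^c_B$, by (2.2). For $\mu^c_B$, the corresponding upper limit is almost surely constant by Kolmogorov's zero–one law, and the constant does not depend on $c$. So $D\,(T')^\sigma$ is constant, and $\xi'$ is a constant multiple of $\xi$. Theorem 3.1 gives (M) and (S) for $\xi$, that is, (a) and (b). □

**Proof of Theorem 4.2.** Let $\xi$ be as in the preceding proof. If $X$ is of Gibbs type with index $\sigma$, that proof shows that $\xi$ is obtained by conditioning a stable RMI and that (a) holds. By the scaling property of the stable intensity, the law of the ranked normalized atoms under $K_B(x,\cdot)$ depends only on $\alpha(B)x^{-\sigma}$. By (A.12) this is the value of $D_B$, so the kernel $\Pi$ exists.

Conversely, suppose that $\Pi$ exists. Given $X^{B^c}$ and the partition generated by $X^B$, the labels of the blocks of that partition are i.i.d. with law $\alpha(\cdot\mid B)$. Hence (a) holds, and $\xi$ satisfies (M) and (C).

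We next derive (S). Apply Lemma A.4(i) to a set $C$ of small measure $a$. By (A.12), for a.e. $v>a\delta^{-\sigma}$ and every $\eta>0$, the law $\Pi(v,\cdot)$ gives positive probability to the partitions whose limiting frequencies are all smaller than $\eta$. Letting $a\downarrow0$ extends this to a.e. $v>0$. Now take $B$ with $\alpha(B)=1/2$. Both $D_B$ and $D_{B^c}$ have densities, so almost surely
$$P\{\xi^*<\eta\mid\xi(B),\xi(B^c)\}=K_B(\xi(B),\{\omega^*<\eta\})\,K_{B^c}(\xi(B^c),\{\omega^*<\eta\})>0.$$
This implies (S). Thus $\xi$ is an extended conditioned RMI with $d=0$ and $\nu=\alpha\times\rho$, where $\rho$ is a measure on $(0,b)$.

It remains to identify $\rho$. Fix $0<r<1$, and take sets $B$ and $B'$ with $\alpha(B)=1/2$ and $\alpha(B')=r^\sigma/2$. The masses $x$ on $B$ and $rx$ on $B'$ correspond to the same diversity, and both $p_B$ and $p_{B'}$ are positive a.e. on $(0,b)$. So for a.e. $x<b$, the ranked atoms under $K_{B'}(rx,\cdot)$, divided by $r$, have the same law as the ranked atoms under $K_B(x,\cdot)$.

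Mix over $x$ with a positive density on $(0,b)$, and give the atoms independent locations with law $\alpha$. The result is an extended conditioned RMI represented both by $\frac12\alpha\times\rho$ and by $\frac12\alpha\times\rho_r$, where $\rho_r(J)=r^\sigma\rho(rJ)$. By Proposition 3.1,
$$\rho_r(ds)=e^{\theta(r)s}\rho(ds)\quad\text{on }(0,b).$$

Applying this twice, in either order, gives
$$\theta(rr')=r'\theta(r)+\theta(r')=r\theta(r')+\theta(r).$$
Hence $\theta(r)=\beta(1-r)$ for a constant $\beta$. The measure $s^\sigma e^{\beta s}\rho(ds)$ then gives the same mass to $J$ and $rJ$, for all $J\subset(0,b)$ and $0<r<1$. It is therefore a multiple of $ds/s$, and so $e^{\beta s}\rho(ds)\propto s^{-1-\sigma}ds$ on $(0,b)$.

By the last part of the proof of Proposition 3.1, $\xi$ is obtained by conditioning the RMI with this Lévy measure. Jumps of size at least $b$ play no part in (2.2) when $t\le b$, so $\xi$ is also obtained by conditioning the full stable RMI. By the theorem of Gnedin and Pitman (2006) recalled in Section 4, $X$ is of Gibbs type with index $\sigma$. □
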